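\documentclass[leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,url}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\tg}{\mathbf{G}}
\newcommand{\tge}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Approximating Temporal Graph Kernels Beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
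\maketitle

\begin{abstract}
The temporal random walk kernel compares two temporal graphs by the label sequences of their time-respecting walks of length $k$. Oettershagen, Kriege, Morris and Mutzel approximate it with additive error $O(\lambda)$ from about $\Gamma^2/\lambda^2$ sampled walks per graph, where $\Gamma$ can be exponential in $k$. Standard arguments remove $\Gamma$, but independent sampling and existing tensor sketches both pay a factor $1/\lambda^2$. We show how to avoid it. First, $S$ weighted walks, chosen deterministically, give error at most $1/(S+1)$ for all pairs of graphs, and this is exactly optimal. Second, for graphs with $m$ temporal edges, feature vectors with $O(1/\lambda)$ entries can be computed in time $\widetilde O(k(m+\sqrt m/\lambda))$, and a single kernel value in time $\widetilde O(k(m+(m/\lambda)^{2/3}))$. Third, we give a two-sided sketch whose error is relative to the Euclidean norms of the feature vectors. On sufficiently large graphs it takes time $\widetilde O(km(k/\lambda)^{1+\varepsilon})$ for every fixed $\varepsilon>0$.

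\smallskip\noindent\textbf{Keywords---} Temporal graphs, Kernels, Approximation, Sketching
\end{abstract}

\section{Introduction}
An infection or a rumor can follow a chain of contacts only if the contacts take place in chronological order. Temporal graphs record this order by time stamps on the edges, and they record the state of each person by a vertex label that changes over time. To classify such processes, Oettershagen et al.~\cite{OKMM} represent a temporal graph by the distribution of the label sequence of a uniformly random time-respecting walk of length $k$. The inner product of two such distributions is the \emph{normalized temporal random walk kernel} $\hk$.

The distributions can have exponentially large support, and evaluating $\hk$ through a product graph takes time quadratic in the number $m$ of temporal edges. The main theorem of~\cite[Section~4]{OKMM} therefore concerns sampling. Let $\Gamma$ bound the number of label sequences. The theorem states that, for a set of $N$ graphs, histograms of
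\begin{equation}\label{eq:old}
S=\frac{\Gamma^2}{2\lambda^2}\log\frac{2N\Gamma}{\delta}
\end{equation}
independent uniform walks per graph approximate all kernel values within $3\lambda$, with probability $1-\delta$.

The dependence on $\Gamma$ is easy to remove. Concentration of empirical means in Hilbert spaces, as used in~\cite{Gretton}, shows that $O(\lambda^{-2}\log(2N/\delta))$ walks suffice. We regard this as known and take it as the baseline. Two limitations remain. First, independent sampling needs $\Omega(1/\lambda^2)$ walks even if there are only two equally frequent label sequences. Second, an additive bound says little when the kernel values are small. It gives no control over the \emph{cosine-normalized} kernel, in which the Gram matrix is scaled to have unit diagonal. Known tensor sketches overcome the second limitation, but their running time is again proportional to $1/\lambda^2$.

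\subsection{Contributions}
We improve the dependence on $\lambda$ for both kinds of error, see Table~\ref{tab:overview}.
\begin{enumerate}
\item We determine exactly how many weighted walks are needed. With $S$ walks per graph the optimal worst-case error is $1/(S+1)$, and a deterministic algorithm attains it (Theorem~\ref{thm:optimal}). Thus~\eqref{eq:old} can be replaced by $\lceil1/\lambda\rceil-1$, with error $\lambda$ and no dependence on $\Gamma$, $N$ or $\delta$.
\item We compute such feature vectors faster than by sampling (Theorem~\ref{thm:fast}), and single kernel values faster still (Proposition~\ref{prop:pair}). For example, for fixed $k$ and $\lambda=1/m$, sampling and the product graph both take quadratic time, whereas our bounds are $\widetilde O(m^{3/2})$ and $\widetilde O(m^{4/3})$.
\item We obtain the stronger error bound $\lambda\sqrt{\hk(\tg_1,\tg_1)\hk(\tg_2,\tg_2)}$ from sketches of width $O(k/\lambda)$, where existing sketches use width $O(k/\lambda^2)$. With fast matrix multiplication, the time per edge becomes almost linear in $1/\lambda$ (Theorem~\ref{thm:relative}).
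\end{enumerate}

\begin{table}[t]\centering
\caption{Cost per graph for a fixed label alphabet, without constants and logarithmic factors. Both sampling rows use the sampler of Proposition~\ref{prop:basic}. The last row assumes $m\ge(k/\lambda)^{c}$ for a constant $c=c(\varepsilon)$.}
\label{tab:overview}
\begin{tabular}{llll}\toprule
\textbf{Error} & \textbf{Method} & \textbf{Stored entries} & \textbf{Time}\\\midrule
Additive & Sampling~\cite{OKMM} & $\Gamma^2/\lambda^2$ & $k(m+\Gamma^2/\lambda^2)$\\
 & Sampling, dimension-free analysis & $1/\lambda^2$ & $k(m+1/\lambda^2)$\\
 & Theorem~\ref{thm:optimal} (deterministic) & $\lceil1/\lambda\rceil-1$ & $km/\lambda$\\
 & Theorem~\ref{thm:fast} & $1/\lambda$ & $k(m+\sqrt m/\lambda)$\\\midrule
Relative & One-sided sketch, cf.~\cite{Ahle,MaSol} & $k/\lambda^2$ & $k^2m/\lambda^2$\\
 & Theorem~\ref{thm:relative} & $k^3/\lambda^2$ & $k^{2+\varepsilon}m/\lambda^{1+\varepsilon}$\\\bottomrule
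\end{tabular}
\end{table}

\subsection{Related Work}
A bound of the form~\eqref{eq:old} was later proved for the temporal wedge kernel~\cite{Graphlet}. Temporal walks are counted by dynamic programming in~\cite{Centrality}. For static random walk kernels, Vishwanathan et al.~\cite{Vish} give exact algorithms, and Choromanski et al.~\cite{Choro} and Iamaletdinov et al.~\cite{MCRWK} give Monte Carlo estimators.

For explicitly given distributions, summaries of size $\widetilde O(1/\lambda)$ are known to preserve inner products within $\lambda$~\cite{CM}. In particular, keeping the $S$ largest entries gives error $O(1/S)$, see Nelson et al.~\cite{NNW}. We determine the sharp constant, and we have to find the entries of an implicitly given vector. The prefix search that we use for this is an idea familiar from Fourier learning~\cite{KM} and from probabilistic automata~\cite{HO}. Balancing exact computation against sampling is a known technique for personalized PageRank~\cite{Lofgren}. Gopalan et al.~\cite{Gopalan} estimate the inner product of two distributions with $\widetilde O(\lambda^{-2/3})$ bits of communication. Proposition~\ref{prop:pair} has the same exponent in a running time bound.

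Sketches for tensor products, tensor trains and tensor networks are developed in~\cite{Ahle,RR,MaSol,Cazeaux,Heddes}. Their bounds for inner products require a sketch dimension proportional to $1/\lambda^2$. For matrices accessed through matrix-vector products, Hutch++~\cite{Hutchpp} estimates the Frobenius norm from $O(1/\lambda)$ products. Cama\~no et al.~\cite{Camano} carry such variance reduction over to traces of tensor network operators. There, the inner product of two tensor trains is a primitive, whereas here it is the quantity to be approximated.

The work closest to Section~\ref{sec:relative} is Hutch\# by Chen et al.~\cite{HutchSharp}, a non-adaptive estimator that combines a left and a right sketch of a matrix. For $k=2$, our estimator is its bilinear version with count sketches. For longer walks Hutch\# cannot be applied directly, since the vectors it needs have exponential length. Our contribution is a telescoping estimator that uses only arrays of polynomial size and cancels the first-order error at all positions simultaneously. Arrays of the same form are used by Kressner et al.~\cite{STTA} for low-rank approximation.

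\section{Preliminaries}
A \emph{labeled temporal graph} $\tg=(V,\tge,l)$ has temporal edges $(\{v,v'\},t)$ with $t\in\mathbb N$, and a label $l(v,t)\in\Sigma$ for each vertex and time. Each temporal edge gives two \emph{arcs} $(v,v',t)$ and $(v',v,t)$. The \emph{letter} of the arc $(v,v',t)$ is the pair $(l(v,t),l(v',t+1))$ in $\Lambda=\Sigma^2$. We write $\sigma=|\Lambda|$. An arc \emph{follows} $(v,v',t)$ if it leaves $v'$ at a time greater than $t$. A \emph{temporal walk} of length $k$ is a sequence of $k$ arcs, each following its predecessor. Its label sequence, or \emph{word}, is the sequence of its letters.

Let $\phi(\tg)_s$ be the number of temporal walks with word $s\in\Lambda^k$. As in~\cite{OKMM}, we set
\[
\hphi(\tg)=\phi(\tg)/\|\phi(\tg)\|_1,\qquad
\hk(\tg_1,\tg_2)=\ip{\hphi(\tg_1)}{\hphi(\tg_2)}.
\]
Throughout, $k\ge2$, every graph has at least one temporal walk of length $k$, and $m$ bounds the number of temporal edges. Unmarked norms and inner products are Euclidean, also for matrices. Identity matrices $I$ have the size required by the context, and $\widetilde O$ hides logarithmic factors.

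Running times count arithmetic operations, comparisons and draws of uniform random integers. Walk counts have $O(k\log m)$ bits. We assume that the arcs have been sorted by time at each vertex and grouped by letter, which takes time $O(m\log m)$ once.

\subsection{Counting Temporal Walks}
Let $A$ be the matrix indexed by arcs with $A_{ee'}=1$ if $e'$ follows $e$, and $A_{ee'}=0$ otherwise. It is the adjacency matrix of the directed line graph expansion of~\cite{OKMM}, and we never store it. Let $D_a$ be the diagonal $0/1$ matrix that selects the arcs with letter $a$. For sequences of letters $u$ and $z$, define row vectors $x_u$ and column vectors $y_z$ by
\[
x_\emptyset=\one^\top,\quad x_{ua}=x_uD_aA,\qquad
y_\emptyset=\one,\quad y_{az}=AD_ay_z.
\]
Expanding the products shows that
\begin{equation}\label{eq:factor}
\phi(\tg)_{uaz}=x_uD_ay_z\qquad\text{for } uaz\in\Lambda^k,\ a\in\Lambda.
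\end{equation}
We also set $b_j=A^{k-j}\one=\sum_{z\in\Lambda^{k-j}}y_z$ and $W=\one^\top b_1=\|\phi(\tg)\|_1$. The following facts are standard dynamic programming.

\begin{proposition}\label{prop:basic}
A vector can be multiplied by $A$, from either side, in time $O(m)$. Any given entry of $\hphi(\tg)$ can be computed in time $O(km)$. After preprocessing in time $O(km)$, a uniform temporal walk of length $k$ can be drawn in time $O(k\log m)$.
\end{proposition}
\begin{proof}
The arcs that follow $(v,v',t)$ form a suffix of the sorted list of arcs leaving $v'$. Hence all entries of $Ay$ are obtained from suffix sums. Likewise, $xA$ is obtained from prefix sums over the entering arcs. The second claim now follows from~\eqref{eq:factor}.

To sample a walk, choose $e_1$ with probability $b_1(e_1)/W$. Then choose $e_{j+1}$ among the arcs following $e_j$ with probability $b_{j+1}(e_{j+1})/b_j(e_j)$. Each choice is a binary search in stored partial sums, and the probabilities multiply to $1/W$.
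\end{proof}

Our upper bounds use only~\eqref{eq:factor} and Proposition~\ref{prop:basic}. They therefore hold for static labeled graphs as well, by dropping the condition on times. They also hold for walks of all lengths $1,\dots,k$ together. For this, pad short walks with an artificial arc that has a new letter, follows every arc, is followed only by itself, and cannot start a walk.

\section{Approximation with Additive Error}
We first determine the best error achievable with $S$ walks and then reduce the running time.

\subsection{The Optimal Number of Walks}
The frequent words of a graph can be found without sampling.

\begin{lemma}\label{lem:heavy}
For $\tau\in(0,1]$, all words $s$ with $\hphi(\tg)_s>\tau$ and their exact values can be computed deterministically in time $O(km/\tau)$.
\end{lemma}
\begin{proof}
The \emph{mass} of a prefix is the sum of $\hphi(\tg)_s$ over the words $s$ that extend it. For $u\in\Lambda^{j-1}$ the mass of $ua$ is $x_uD_ab_j/W$. Given $x_u$, one pass over the arcs yields these masses for all letters $a$ occurring in $\tg$.

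Start with the empty prefix. For $j=1,\dots,k$, extend the retained prefixes by one letter, retain the extensions $ua$ of mass greater than $\tau$, and compute their vectors $x_{ua}$. Extending a prefix never increases its mass, so no required word is lost. At most $1/\tau$ prefixes of each length are retained, and each costs time $O(m)$.
\end{proof}

\begin{definition}[Truncation]
For a nonnegative vector $p$ and an integer $S\ge1$, the vector $\tp_S(p)$ keeps the $S$ largest among the entries of $p$ that exceed $1/(2S+2)$, or all of them if there are fewer. Ties are broken lexicographically, and all other entries are set to zero.
\end{definition}

The threshold makes $\tp_S$ computable by Lemma~\ref{lem:heavy}. The next lemma shows that, despite the threshold, truncating both vectors loses at most $1/(S+1)$ in total.

\begin{lemma}\label{lem:trunc}
If $p,q\ge0$ and $\|p\|_1,\|q\|_1\le1$, then
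\[
0\le\ip pq-\ip{\tp_S(p)}{\tp_S(q)}\le\frac1{S+1}.
\]
\end{lemma}
\begin{proof}
Let $K_p$ and $K_q$ be the sets of kept coordinates. Let $\alpha$ and $\beta$ be the largest discarded entries of $p$ and $q$, or zero if there is none. By symmetry we may assume $\alpha\le\beta$. Since $q_s\ge\beta$ on $K_q$, the difference in question is
\[
\sum_{s\notin K_q}p_sq_s+\sum_{s\in K_q\setminus K_p}p_s\beta+\sum_{s\in K_q\setminus K_p}p_s(q_s-\beta)
\ \le\ \beta+\alpha\sum_{s\in K_q}(q_s-\beta),
\]
and it is nonnegative. If $\beta\le1/(2S+2)$, the right-hand side is at most $\beta+\alpha\le1/(S+1)$.

Otherwise an entry above the threshold was discarded, so $|K_q|=S$. The kept entries of $q$ sum to at most $1-\beta$, which gives
\[
0\le\sum_{s\in K_q}(q_s-\beta)\le1-(S+1)\beta.
\]
In particular $\alpha\le\beta\le1/(S+1)$. The difference is thus at most $\beta+\frac{1-(S+1)\beta}{S+1}=\frac1{S+1}$.
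\end{proof}

We say that a feature vector for $\tg$ \emph{uses $S$ walks} if it is supported on the words of at most $S$ temporal walks of $\tg$. Its weights are arbitrary. The histograms of~\cite{OKMM} are of this form.

\begin{theorem}\label{thm:optimal}
Let $S\ge1$.
\begin{enumerate}
\item[(a)] The vector $\tphi(\tg)=\tp_S(\hphi(\tg))$ uses $S$ walks and can be computed deterministically in time $O(kmS)$. For all temporal graphs $\tg_1$ and $\tg_2$,
\[
0\le\hk(\tg_1,\tg_2)-\ip{\tphi(\tg_1)}{\tphi(\tg_2)}\le\frac1{S+1}.
\]
\item[(b)] If $S<|\Sigma|^{2k}$, there is a set of $S+2$ temporal graphs on which every assignment of feature vectors using $S$ walks has error at least $1/(S+1)$ for some pair.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Lemma~\ref{lem:heavy} with $\tau=1/(2S+2)$, select the largest entries, and use Lemma~\ref{lem:trunc}.

For (b), associate with $s\in\Lambda^k$ a path $\mathbf P_s$ with vertices $v_0,\dots,v_k$ and edges $(\{v_{i-1},v_i\},2i)$. Choose its labels so that $(l(v_{i-1},2i),l(v_i,2i+1))=s_i$. These conditions concern distinct pairs of a vertex and a time, so they are consistent. The path has exactly one temporal walk of length $k$, and its word is $s$.

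Take $S+1$ such paths with distinct words, together with their disjoint union $\tg$. The vector assigned to $\tg$ vanishes at one of these words, say $s$. The vector assigned to $\mathbf P_s$ vanishes everywhere else. Their inner product is zero, while $\hk(\tg,\mathbf P_s)=1/(S+1)$.
\end{proof}

Part (b) holds for every outcome of a randomized method, even one that sees the whole data set.

\subsection{Faster Feature Vectors}
The prefix search spends time $O(km)$ per word, while a sample costs only $O(k\log m)$. On the other hand, the sampling error is large only for frequent words. Algorithm~\ref{alg:fast} therefore computes the frequent words exactly and estimates the others.

\begin{algorithm}[ht]
\caption{}\label{alg:fast}
\textbf{Input:} A temporal graph $\tg$, integers $k,S,N$, and $\eta,\delta\in(0,1)$.\\
\textbf{Output:} A feature vector $\tphi(\tg)$ that uses $S$ walks.
\begin{algorithmic}[1]
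\State $\tau\gets\min\{1,\eta\sqrt m\}$ and $R\gets\lceil10\tau\eta^{-2}\ln(10N/(\eta\delta))\rceil$
\State Draw $R$ independent uniform walks, and let $p'_s$ be the fraction with word $s$
\State Find all $s$ with $\hphi(\tg)_s>\tau$, and set $p'_s\gets\hphi(\tg)_s$ for these words
\State $p^-_s\gets\max\{p'_s-\eta,0\}$ for all $s$
\State \Return $\tp_S(p^-)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $\mathcal G$ be a set of $N$ temporal graphs. Algorithm~\ref{alg:fast} takes time
\[
O\Big(km+\frac{k\sqrt m}{\eta}\,\log m\,\log\frac{10N}{\eta\delta}\Big)
\]
per graph. With probability at least $1-\delta$, all $\tg_1,\tg_2\in\mathcal G$ satisfy
\[
0\le\hk(\tg_1,\tg_2)-\ip{\tphi(\tg_1)}{\tphi(\tg_2)}\le\frac1{S+1}+4\eta.
\]
In particular, for $\lambda\in(0,1)$ the choice $S=\lfloor2/\lambda\rfloor$ and $\eta=\lambda/8$ gives error at most $\lambda$.
\end{theorem}
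\begin{proof}
We store the nonzero entries in a trie. By Proposition~\ref{prop:basic} and Lemma~\ref{lem:heavy}, the time is $O(km/\tau+kR\log m)$. The stated bound follows from $m/\tau\le m+\sqrt m/\eta$ and $\tau/\eta^2\le\sqrt m/\eta$.

Fix a graph and let $p=\hphi(\tg)$. For the analysis, we partition the words with $p_s\le\tau$ into classes. Start with singletons, and merge two classes as long as their total mass is at most $\eta/2$. At the end, at most one class has mass at most $\eta/4$. Hence there are at most $4/\eta+1\le5/\eta$ classes. Since $\tau\ge\eta$, each has mass at most $\tau$.

By Bernstein's inequality, the fraction of samples in a given class differs from its mass by more than $\eta/2$ with probability at most
\[
2\exp\Big(-\frac{R\eta^2/4}{2\tau+\eta/3}\Big)\le2\exp\Big(-\frac{R\eta^2}{10\tau}\Big)\le\frac{\eta\delta}{5N}.
\]
With probability at least $1-\delta$ this happens for no class of any graph, which we now assume. A word that forms a singleton class has $|p'_s-p_s|\le\eta/2$. A word in a merged class has $p_s\le\eta/2$ and $p'_s\le\eta$. All other words have $p'_s=p_s$. Thus $\|p'-p\|_\infty\le\eta$, and so $p_s-2\eta\le p^-_s\le p_s$ for all $s$.

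For two graphs with distributions $p$ and $q$, possibly the same graph, we obtain
\[
\ip pq-\ip{p^-}{q^-}=\ip{p-p^-}{q}+\ip{p^-}{q-q^-}\in[0,4\eta].
\]
Applying Lemma~\ref{lem:trunc} to $p^-$ and $q^-$ completes the proof.
\end{proof}

Since $2\sqrt m/\lambda\le m+1/\lambda^2$, the algorithm is never slower than independent sampling, up to logarithmic factors. For $\lambda<1/\sqrt m$ it is faster by a factor of about $1/(\lambda\sqrt m)$.

\subsection{A Single Kernel Value}
If both graphs are available together, the dependence on $1/\lambda$ becomes sublinear.

\begin{proposition}\label{prop:pair}
For $\lambda,\delta\in(0,1)$, the value $\hk(\tg_1,\tg_2)$ can be approximated within $\lambda$, with probability at least $1-\delta$, in time
\[
O\big(k\,(m+(m/\lambda)^{2/3})\log m\,\log(2/\delta)\big).
\]
\end{proposition}
\begin{proof}
Let $p=\hphi(\tg_1)$, $q=\hphi(\tg_2)$, $\tau=\min\{1,(m\lambda^2/12)^{1/3}\}$ and $R=\lceil m/\tau\rceil$. The set $H$ of words with $p_s>\tau$ or $q_s>\tau$ has at most $2/\tau$ elements. We find it and compute $\sum_{s\in H}p_sq_s$ exactly in time $O(km/\tau)$.

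Next, draw $R$ words from $p$ and $R$ words from $q$, all independently. Let $J_{ij}$ indicate that the $i$th word of the first sample equals the $j$th word of the second and is not in $H$. The average $J=R^{-2}\sum_{i,j}J_{ij}$ is computed from the two histograms and has expectation $\sum_{s\notin H}p_sq_s$. The indicators $J_{ij}$ and $J_{i'j'}$ are independent unless $i=i'$ or $j=j'$. Therefore
\[
\Var J\le\frac1{R^2}\sum_{s\notin H}p_sq_s+\frac1R\sum_{s\notin H}(p_sq_s^2+p_s^2q_s)
\le\frac{\tau}{R^2}+\frac{2\tau^2}{R}\le\frac{3\tau^3}{m}\le\frac{\lambda^2}4.
\]
By Chebyshev's inequality, the error of $\sum_{s\in H}p_sq_s+J$ exceeds $\lambda$ with probability at most $1/4$. We return the median of $O(\log(2/\delta))$ repetitions. Each takes time $O(kR\log m)$, and $R=O(m+(m/\lambda)^{2/3})$.
\end{proof}

\section{Approximation with Relative Error}\label{sec:relative}
Kernel values can be tiny even on small graphs. Take layers $0,\dots,k$, each consisting of two vertices with constant labels $0$ and $1$, and join layers $i-1$ and $i$ completely at time $i$. This graph has $4k$ edges and $2^{k+1}$ temporal walks of length $k$, all with distinct words. Thus $\hk(\tg,\tg)=2^{-k-1}$, whereas every normalized histogram of $S$ walks has squared norm at least $1/S$. Histograms therefore need exponentially many walks to approximate this value within a constant factor. We use linear sketches of $\hphi(\tg)$ instead.

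\subsection{Two-Sided Sketches}
A \emph{count sketch} of width $r$~\cite{CCF} is a random matrix with $r$ rows and independent columns. Each column has one nonzero entry, an independent uniform sign in a uniformly chosen row.

\begin{definition}[Two-sided sketch]
Let $U_0$ and $U'_k$ be the $1\times1$ identity. For $1\le j<k$, let
\[
U_j=C_j(U_{j-1}\otimes I_\Lambda),\qquad U'_j=C'_j(I_\Lambda\otimes U'_{j+1}),
\]
where all $C_j$ and $C'_j$ are independent count sketches of width $r$. Set
\[
\Psi_j=U_{j-1}\otimes I_\Lambda\otimes U'_j\quad(1\le j\le k),\qquad
\Omega_j=U_j\otimes U'_j\quad(1\le j<k).
\]
The \emph{two-sided sketch} of $f\in\RR^{\Lambda^k}$ consists of all vectors $\Psi_jf$ and $\Omega_jf$. For two vectors $f$ and $g$ we define
\begin{equation}\label{eq:Z}
Z(f,g)=\sum_{j=1}^{k}\ip{\Psi_jf}{\Psi_jg}-\sum_{j=1}^{k-1}\ip{\Omega_jf}{\Omega_jg}.
\end{equation}
\end{definition}

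The matrix $U_j$ compresses the first $j$ letters, and $U'_j$ compresses the last $k-j$. The sketch has $O(k\sigma r^2)$ entries. Each inner product in~\eqref{eq:Z} estimates $\ip fg$, with an error that can be of order $r^{-1/2}$. We will see that these errors cancel.

We first record the one-sided bounds, which follow the usual analysis of recursive sketches, cf.~\cite{Ahle,Heddes}. Let $\rho=1+2/r$.

\begin{lemma}\label{lem:onesided}
\begin{enumerate}
\item[(a)] For a count sketch $C$ of width $r$ and a fixed matrix $M$, the variable $\ip{C^\top C-I}{M}$ has mean zero and variance at most $\frac2r\|M\|^2$.
\item[(b)] Let $0\le j<k$ and $f,g\in\RR^{\Lambda^j}\otimes\RR^d$. For $i\le j$, write $f_i=(U_i\otimes I)f$ and $g_i=(U_i\otimes I)g$. Then
\begin{align}
\Ex\,\|f_j\|^2\|g_j\|^2&\le\rho^j\|f\|^2\|g\|^2,\label{eq:norms}\\
\Ex\,\big(\ip{f_j}{g_j}-\ip fg\big)^2&\le(\rho^j-1)\|f\|^2\|g\|^2.\label{eq:onesided}
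\end{align}
The same bounds hold for $U'_j$, with exponent $k-j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $C^\top C-I$ is symmetric with zero diagonal. Its entries above the diagonal have mean zero and second moment $1/r$, and the independent signs make them uncorrelated. The variance is thus $\frac1r\sum_{i<i'}(M_{ii'}+M_{i'i})^2\le\frac2r\|M\|^2$.

(b) Reshape $f_{i-1}$ and $g_{i-1}$ into matrices $F_i$ and $G_i$ whose rows are indexed like the columns of $C_i$. Then $f_i$ and $g_i$ have the same entries as $C_iF_i$ and $C_iG_i$, so
\[
\ip{f_i}{g_i}-\ip{f_{i-1}}{g_{i-1}}=\ip{C_i^\top C_i-I}{F_iG_i^\top}.
\]
Given $C_1,\dots,C_{i-1}$, this increment has mean zero and variance at most $\frac2r\|f_{i-1}\|^2\|g_{i-1}\|^2$ by (a). Taking $g=f$ yields $\Ex\|f_i\|^4\le\rho\,\Ex\|f_{i-1}\|^4$. Induction and the Cauchy--Schwarz inequality give~\eqref{eq:norms}. The increments are uncorrelated, so the left-hand side of~\eqref{eq:onesided} is at most $\frac2r\sum_{i=1}^j\rho^{i-1}\|f\|^2\|g\|^2$. This equals the right-hand side. For $U'_j$, reverse the order of the letters.
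\end{proof}

For $r\ge k$, the bound~\eqref{eq:onesided} is of order $k/r$. The two-sided sketch squares it.

\begin{proposition}\label{prop:variance}
For all $f,g\in\RR^{\Lambda^k}$ we have $\Ex Z(f,g)=\ip fg$ and
\[
\Var Z(f,g)\le\frac{2k(k-1)}{r^2}\,\rho^{k-2}\,\|f\|^2\|g\|^2.
\]
\end{proposition}
\begin{proof}
Let $P_j=U_j^\top U_j$ and $Q_j=(U'_j)^\top U'_j$. For $1\le j<k$ put
\[
\Delta_j=P_j-P_{j-1}\otimes I_\Lambda
=(U_{j-1}\otimes I_\Lambda)^\top(C_j^\top C_j-I)(U_{j-1}\otimes I_\Lambda).
\]
Then $\Psi_j^\top\Psi_j-\Omega_j^\top\Omega_j=-\Delta_j\otimes Q_j$. Moreover, telescoping gives
\[
\Psi_k^\top\Psi_k=P_{k-1}\otimes I_\Lambda=I+\sum_{j=1}^{k-1}\Delta_j\otimes I.
\]
Adding these identities, we obtain
\begin{equation}\label{eq:cancel}
\sum_{j=1}^k\Psi_j^\top\Psi_j-\sum_{j=1}^{k-1}\Omega_j^\top\Omega_j
=I+\sum_{j=1}^{k-1}\Delta_j\otimes(I-Q_j).
\end{equation}
Each error term is a product of an error of the left sketch and an independent error of the right sketch.

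Let $F_j$ and $G_j$ be the reshapings of $(U_{j-1}\otimes I)f$ and $(U_{j-1}\otimes I)g$ from the previous proof. Their columns are indexed by $\Lambda^{k-j}$, and they depend only on $C_1,\dots,C_{j-1}$. By~\eqref{eq:cancel},
\[
Z(f,g)-\ip fg=\sum_{j=1}^{k-1}\xi_j,\qquad
\xi_j=\ip{C_j^\top C_j-I}{F_j(I-Q_j)G_j^\top}.
\]
Condition on all $C'_i$ and on $C_1,\dots,C_{j-1}$. This fixes $\xi_1,\dots,\xi_{j-1}$ and the matrix $F_j(I-Q_j)G_j^\top$. Lemma~\ref{lem:onesided}(a) now shows that the $\xi_j$ have mean zero, are uncorrelated, and satisfy
\[
\Ex\,\xi_j^2\le\frac2r\,\Ex\,\|F_j(I-Q_j)G_j^\top\|^2.
\]
An entry of this matrix has the form $\ip h{h'}-\ip{U'_jh}{U'_jh'}$, where $h^\top$ is a row of $F_j$ and $(h')^\top$ is a row of $G_j$. These rows are independent of $U'_j$. We apply~\eqref{eq:onesided} for $U'_j$, sum over all pairs of rows, and then use~\eqref{eq:norms} for $U_{j-1}$. This gives
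\[
\Ex\,\xi_j^2\le\frac2r(\rho^{k-j}-1)\,\Ex\,\|F_j\|^2\|G_j\|^2
\le\frac2r(\rho^{k-j}-1)\rho^{j-1}\|f\|^2\|g\|^2.
\]
Finally, $\rho^{k-j}-1\le\frac2r(k-j)\rho^{k-j-1}$. Hence $\Ex\,\xi_j^2\le4r^{-2}(k-j)\rho^{k-2}\|f\|^2\|g\|^2$, and summing over $j$ proves the claim.
\end{proof}

\subsection{Sketching a Temporal Graph}
We use two results on matrix multiplication. Let $\omega$ be any constant such that $r\times r$ matrices can be multiplied with $O(r^\omega)$ operations. One may take $\omega=2.372$~\cite{VXXZ}, and a recent preprint~\cite{NineFourths} allows any $\omega>9/4$. Second, Lotti and Romani~\cite{LR} showed that for every $\varepsilon>0$ there is an integer $c=c(\varepsilon)$ such that an $r\times r^c$ matrix and an $r^c\times r$ matrix can be multiplied with $O(r^{c+1+\varepsilon})$ operations. For fixed $\varepsilon$, set
\[
B(m,r)=\min\big\{(m+\sigma r)\,r^{\omega-1},\ (m+\sigma r^{c})\,r^{1+\varepsilon}\big\}.
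\]
Algorithm~\ref{alg:sketch} computes the sketch without forming any vector of exponential length. Here $C_{j,a}$ and $C'_{j,a}$ consist of the columns of $C_j$ and $C'_j$ that belong to the letter $a$.

\begin{algorithm}[ht]
\caption{}\label{alg:sketch}
\textbf{Input:} A temporal graph $\tg$ and count sketches $C_j,C'_j$ for $1\le j<k$.\\
\textbf{Output:} The two-sided sketch of $\hphi(\tg)$.
\begin{algorithmic}[1]
\State $X_0\gets\one^\top$ and $Y_k\gets\one$
\State $X_j\gets\big(\sum_aC_{j,a}X_{j-1}D_a\big)A$ for $j=1,\dots,k-1$
\State $Y_j\gets A\big(\sum_aD_aY_{j+1}(C'_{j,a})^\top\big)$ for $j=k-1,\dots,1$
\State $M_{j,a}\gets X_{j-1}D_aY_j/W$ for $1\le j\le k$ and $a\in\Lambda$
\State \Return $(M_{j,a})_{a\in\Lambda}$ for $1\le j\le k$, and $\sum_aC_{j,a}M_{j,a}$ for $1\le j<k$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
Algorithm~\ref{alg:sketch} is correct and takes time $O(k\,B(m,r))$.
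\end{proposition}
\begin{proof}
Write $U[u]$ for the column of a matrix $U$ with index $u$. By definition, $U_j[ua]=C_{j,a}U_{j-1}[u]$ and $U'_j[az]=C'_{j,a}U'_{j+1}[z]$. Induction gives
\[
X_j=\sum_{u\in\Lambda^j}U_j[u]\,x_u,\qquad
Y_j=\sum_{z\in\Lambda^{k-j}}y_z\,U'_j[z]^\top.
\]
By~\eqref{eq:factor}, we get $M_{j,a}=\sum_{u,z}\hphi(\tg)_{uaz}\,U_{j-1}[u]\,U'_j[z]^\top$. This is the block of $\Psi_j\hphi(\tg)$ for the letter $a$. Since $\Omega_j=(C_j\otimes I)\Psi_j$, the remaining outputs are the vectors $\Omega_j\hphi(\tg)$.

In line~2, the column of the sum that belongs to an arc receives a contribution only from the letter $a$ of that arc. Multiplying one column by $C_{j,a}$ takes time $O(r)$. The $r$ products with $A$ take time $O(mr)$ by Proposition~\ref{prop:basic}. Line~3 is symmetric, so both lines take total time $O(kmr)$.

If $m_a$ arcs have letter $a$, then $M_{j,a}$ requires a product of an $r\times m_a$ matrix and an $m_a\times r$ matrix, or a smaller product. We split the inner dimension into blocks of size $r$, padding with zeros. Since $\sum_am_a\le2m$, there are at most $2m/r+\sigma$ block products for each $j$, each of cost $O(r^\omega)$. With blocks of size $r^c$ there are at most $2m/r^c+\sigma$ products, each of cost $O(r^{c+1+\varepsilon})$. Line~5 takes time $O(k\sigma r^2)$.
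\end{proof}

Combining the two propositions gives the guarantee for a data set.

\begin{theorem}\label{thm:relative}
Let $\mathcal G$ be a set of $N$ temporal graphs and let $\lambda,\delta\in(0,1)$. Set $r=\lceil4k/\lambda\rceil$, and let $T$ be the smallest odd integer with $T\ge8\ln(N^2/\delta)$. Draw $T$ independent two-sided sketches of width $r$, shared by all graphs. Let $\tk(\tg_1,\tg_2)$ be the median of the $T$ values $Z(\hphi(\tg_1),\hphi(\tg_2))$. With probability at least $1-\delta$, all $\tg_1,\tg_2\in\mathcal G$ satisfy
\begin{equation}\label{eq:relative}
\big|\tk(\tg_1,\tg_2)-\hk(\tg_1,\tg_2)\big|\le\lambda\sqrt{\hk(\tg_1,\tg_1)\,\hk(\tg_2,\tg_2)}\le\lambda.
\end{equation}
Sketching takes time $O(Tk\,B(m,r))$ per graph, after which a value of $\tk$ takes time $O(Tk\sigma r^2)$. In particular, if $m\ge\sigma r^{c(\varepsilon)}$, the time per graph is $O(Tkm(k/\lambda)^{1+\varepsilon})$.
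\end{theorem}
\begin{proof}
We have $\rho^{k-2}\le e^{2k/r}<2$. Proposition~\ref{prop:variance} thus gives $\Var Z(f,g)\le\frac14\lambda^2\|f\|^2\|g\|^2$. By Chebyshev's inequality, one estimate has error greater than $\lambda\|f\|\|g\|$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-T/8}\le\delta/N^2$. A union bound over all pairs proves the first inequality in~\eqref{eq:relative}. The second holds because $\|\hphi(\tg)\|\le1$. The running times follow from Proposition~\ref{prop:time} and the size of the sketch.
\end{proof}

The theorem also controls the cosine-normalized kernel. By~\eqref{eq:relative}, the ratio of the estimate $\sqrt{\tk(\tg_1,\tg_1)\tk(\tg_2,\tg_2)}$ to its exact counterpart lies in $[1-\lambda,1+\lambda]$. Dividing $\tk(\tg_1,\tg_2)$ by this estimate therefore gives the cosine-normalized kernel within $2\lambda/(1-\lambda)$. Since the sketch is linear, the same proof applies to $f=g=\hphi(\tg_1)-\hphi(\tg_2)$. It then yields all squared kernel distances within a factor $1\pm\lambda$, however small they are.

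For a large alphabet, write each letter as $d=\lceil\log_2\sigma\rceil$ bits. Then $D_a$ is a product of $d$ diagonal matrices that test one bit each. Proposition~\ref{prop:time} does not use that the matrices at different positions are equal. Hence $(k,\sigma)$ may be replaced by $(kd,2)$ in Theorem~\ref{thm:relative}.

The method has two drawbacks compared with a one-sided sketch, besides its larger size. It reduces the number of products with $A$ from $O(k^2/\lambda^2)$ to $O(k^2/\lambda)$ per repetition, but the gain in total time relies on fast matrix multiplication. Also, $\tk$ need not be positive semidefinite, unlike the kernels of Theorems~\ref{thm:optimal} and~\ref{thm:fast}. If this is required, one can pass to a nearest positive semidefinite matrix in the entrywise maximum norm. The exact Gram matrix is a candidate, so this at most doubles the largest error, before or after cosine normalization.

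\section{Conclusion}
The optimal worst-case error for approximating the normalized temporal random walk kernel with $S$ weighted walks per graph is exactly $1/(S+1)$. Feature vectors of optimal size, up to a constant factor, can be computed in time $\widetilde O(k(m+\sqrt m/\lambda))$. On large graphs, two-sided sketches give an error relative to the Euclidean norms with an almost linear dependence on $1/\lambda$. Our lower bound concerns the number of walks only. It remains open whether additive error is possible in time $\widetilde O(k(m+1/\lambda))$, and how the methods perform on real dissemination data.

\end{document}
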